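\documentclass[11pt]{article}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bFDR}{\mathrm{bFDR}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\diam}{diam}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{The Sharp Order of Boundary FDR Inflation\\ for Density-Compound p-values}
\author{Claude}
\date{Autonomous unpublished manuscript}

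\begin{document}
\maketitle

\begin{abstract}
Zhu, Barber and Ignatiadis showed that the support-line procedure, run at level $\alpha$ on $m$ independent density-compound p-values, has boundary false discovery rate (bFDR) at most $\alpha/(1-\gamma)$. Here $\gamma$ is the largest probability that a null p-value falls below $\alpha$. Under the same assumptions, we reduce the relative inflation from $\gamma/(1-\gamma)$ to $\min\{\gamma/(1-\gamma),\,C(\sqrt\eta+\eta)\}$, where $C$ is universal, $\eta=\rho\gamma/(1-\gamma)$, and $\rho\le1$ is the largest share of the error budget that one null can use. A matching lower bound holds up to a constant factor for every pair $(\gamma,\rho)$. When the null densities are bounded and $\gamma$ stays away from one, the inflation vanishes at the optimal rate $m^{-1/2}$, whatever the alternatives. If the alternatives have nonincreasing densities, no null parameter is needed: the bFDR is at most $\alpha+C\alpha^{3/2}$, and the exponent $3/2$ is optimal.
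\end{abstract}

\section{Introduction}

In large-scale testing it is often useful to calibrate each test against a null distribution pooled over all tests. Consider hypotheses $H_{0,1},\dots,H_{0,m}$ with p-values $P_1,\dots,P_m$, and write $\Nn_0$ for the indices of the true nulls. Pooling typically produces compound p-values \citep{armstrong,iwr}, which are valid only on average over $\Nn_0$. To study the reliability of individual discoveries in this setting, \citet{zbi} introduced the following condition.

\begin{definition}
The variables $P_1,\dots,P_m\in[0,1]$ are \emph{density-compound p-values} if the true nulls have Lebesgue densities $f_0^{(i)}$ with
\begin{equation}\label{eq:dc}
\sum_{i\in\Nn_0}f_0^{(i)}(t)\le m\qquad\text{for almost every }t\in[0,1].
\end{equation}
\end{definition}

Our upper bounds use \eqref{eq:dc} only on $[0,\alpha]$, where $\alpha\in(0,1)$ is the nominal level.

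\paragraph{Boundary FDR and the support line.}
Sort the p-values as $P_{\sigma(1)}\le\dots\le P_{\sigma(m)}$ and put $P_{\sigma(0)}=0$. The support-line (SL) procedure of \citet{sxf} rejects the hypotheses with the $R_\alpha$ smallest p-values. Its boundary false discovery rate \citep{xsf} is the probability that the last of these rejections is false:
\[
R_\alpha=\max\argmax_{0\le k\le m}\Big(\frac{\alpha k}{m}-P_{\sigma(k)}\Big),
\qquad
\bFDR=\PP\big(R_\alpha>0,\ \sigma(R_\alpha)\in\Nn_0\big).
\]
Throughout, $\bFDR$ refers to SL at level $\alpha$.

\paragraph{Known guarantees.}
Under independence and uniform nulls, $\bFDR=\alpha|\Nn_0|/m$ \citep{xsf}. Superuniformity of the nulls does not suffice for control, and \citet{lzd} compute the exact worst case under it. For independent density-compound p-values, \citet[Theorem~3.4]{zbi} prove
\begin{equation}\label{eq:zbi}
\bFDR\le\frac{\alpha}{1-\gamma},\qquad \gamma:=\max_{i\in\Nn_0}\PP(P_i\le\alpha).
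\end{equation}
Their Proposition~3.3 shows that the bFDR can approach one when $\gamma=1$. By contrast, the Benjamini--Hochberg procedure has FDR at most $1.93\alpha$ for all independent compound p-values \citep{bs}.

The bound \eqref{eq:zbi} does not improve as more hypotheses are tested, and it is vacuous when $\gamma$ is near one. This paper determines how much of this inflation is real. Section~\ref{sec:param} introduces a second null parameter $\rho$, which is small when no single null dominates the sum in \eqref{eq:dc}. Theorem~\ref{thm:main} uses $\rho$ to sharpen \eqref{eq:zbi} without any new assumption, and Proposition~\ref{prop:lower} shows that the resulting inflation has the correct order. For alternatives with nonincreasing densities, Theorem~\ref{thm:mono} removes both parameters, and Proposition~\ref{prop:monolower} shows that its error term is also of the correct order. The SL procedure itself is unchanged. Proofs are in Appendix~\ref{sec:proofs}.

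\section{Null Concentration Parameter}\label{sec:param}

Let $\mu$ denote Lebesgue measure. Given the other p-values, the values of $P_i$ that make it the boundary rejection form a set of measure $\alpha/m$ \citep[Lemma~2]{sxf}. We therefore measure the concentration of the nulls on sets of this size.

\begin{definition}[Null concentration]
Define
\[
\rho:=\frac1\alpha\max_{i\in\Nn_0}\ \sup\Big\{\PP(P_i\in A):A\subseteq[0,\alpha],\ \mu(A)\le\frac\alpha m\Big\},
\qquad
\eta:=\frac{\rho\gamma}{1-\gamma}.
\]
\end{definition}

Under independence, one null contributes at most $\rho\alpha$ to the bFDR. Condition \eqref{eq:dc} gives $\rho\le1$. Uniform nulls have $\rho=1/m$, and nulls with densities at most $\kappa$ have $\rho\le\kappa/m$. Like $\gamma$, the parameter $\rho$ can be bounded without knowing $\Nn_0$, by maximizing over the nominal null laws of all $m$ hypotheses.

\paragraph{Pooled null distributions.}
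Let $Z_1,\dots,Z_m$ be test statistics with absolutely continuous nominal null laws $Q_1,\dots,Q_m$. The p-values
\begin{equation}\label{eq:avg}
P_i=\frac1m\sum_{j=1}^mQ_j\big((-\infty,Z_i]\big)
\end{equation}
of \citet{bs} are density-compound \citep[Proposition~2.5]{zbi}. For them, $\rho$ is small as soon as the null laws are comparable in a weak sense.

\begin{proposition}[Comparable null laws]\label{prop:avg}
Suppose there are $\kappa\ge1$ and $a\in(0,1]$ such that $Q_i(E)\le\kappa Q_j(E)^a$ for all $i,j$ and all Borel sets $E$. Then the p-values \eqref{eq:avg} satisfy
\[
\rho\le\kappa\alpha^{a-1}m^{-a},\qquad 1-\gamma\ge\big((1-\alpha)/\kappa\big)^{1/a}.
\]
\end{proposition}

\begin{example}[Heteroscedastic Gaussian means]\label{ex:gauss}
In the oracle Gaussian construction of \citet[Example~2.6]{zbi}, $Q_i$ is the law of $-|N(0,\sigma_i^2)|$. Let $\sigma_i\in[\sigma_-,\sigma_+]$ with $\sigma_->0$. For $0<a<\sigma_-^2/\sigma_+^2$, the ratios $dQ_i/dQ_j$ are uniformly bounded in $L^{1/(1-a)}(Q_j)$. By H\"older's inequality, Proposition~\ref{prop:avg} applies with $\kappa$ independent of $m$.
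\end{example}

\section{Sharp bFDR Bounds}\label{sec:bounds}

We first allow arbitrary alternatives and then impose monotonicity. The letters $c$ and $C$ denote positive universal constants whose values may change between occurrences.

\subsection{bFDR for Arbitrary Alternatives}

\begin{theorem}[bFDR control under null concentration]\label{thm:main}
Let $P_1,\dots,P_m$ be density-compound p-values with $\gamma<1$. Suppose the null p-values are mutually independent and independent of the vector of non-null p-values. Then
\begin{equation}\label{eq:main}
\bFDR\le\alpha\left(1+\min\Big\{\frac{\gamma}{1-\gamma},\ C\big(\sqrt\eta+\eta\big)\Big\}\right).
\end{equation}
\end{theorem}

The first term in the minimum reproduces \eqref{eq:zbi}. The second tends to zero with $\rho$, and it contains no factor depending on $m$.

The reason is that inflation arises only when deleting one null moves the rejection boundary. That null must then lie between two near-maximizers of the SL objective. The nulls add a Bernoulli random walk to the objective, and we show that the near-maximizers of such a walk cluster together \emph{whatever its drift} (Lemma~\ref{lem:walk}). Hence few nulls matter, and each costs at most $\rho\alpha$.

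\begin{proposition}[Matching lower bound]\label{prop:lower}
Fix $\gamma\in(0,1)$ and $\rho\in(0,1]$, put $\eta=\rho\gamma/(1-\gamma)$, and let $0<\alpha\le\min\{\gamma/4,1/\eta\}$. For some $m$ there are independent density-compound p-values, with parameters at most $\gamma$ and $\rho$, such that
\[
\bFDR\ge\alpha\left(1+c\min\Big\{\frac{\gamma}{1-\gamma},\ \sqrt\eta+\eta\Big\}\right).
\]
\end{proposition}

In this range of $\alpha$, the worst-case relative inflation is thus of order $\min\{\gamma,\sqrt{\rho\gamma}\}$ for $\gamma\le1/2$, and of order $\sqrt{\rho/(1-\gamma)}+\rho/(1-\gamma)$ for $\gamma\ge1/2$. The case $\rho=1$ shows that no bound in terms of $\gamma$ alone can improve the order in \eqref{eq:zbi}. A restriction of the type $\alpha\le1/\eta$ is needed because $\bFDR\le1$.

\begin{corollary}[Vanishing inflation]\label{cor:vanish}
Fix $\alpha$ and let $m\to\infty$ under the assumptions of Theorem~\ref{thm:main}. The following bounds hold uniformly over $\Nn_0$ and over the joint law of the non-nulls.
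\begin{enumerate}
\item[(i)] If the null densities are uniformly bounded and $\gamma$ is bounded away from one, then $\bFDR\le\alpha+O(m^{-1/2})$. For every $\alpha<1/4$ this rate is attained.
\item[(ii)] Under Proposition~\ref{prop:avg} with fixed $\kappa$ and $a$, we have $\bFDR\le\alpha+O(m^{-a/2})$.
\end{enumerate}
\end{corollary}

In the Gaussian simulation design of \citet{zbi}, $\gamma$ is about $0.2$, so \eqref{eq:zbi} stays near $1.25\alpha$ as $m$ grows. By Example~\ref{ex:gauss}, the bound \eqref{eq:main} tends to $\alpha$.

The constant in our proof of Theorem~\ref{thm:main} is large. For numerical use, the next bound has a small explicit constant at the price of a logarithm.

\begin{proposition}[Explicit bound]\label{prop:explicit}
Under the assumptions of Theorem~\ref{thm:main}, if every null density is at most $\kappa$ on $[0,\alpha]$, then
\[
\bFDR\le\alpha\left(1+\frac1{1-\gamma}\sqrt{\frac{\kappa\log(m+1)}{2m}}\right).
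\]
\end{proposition}

For $\gamma=0.2$, $\kappa=5$ and $m=20{,}000$, this gives $1.044\alpha$ in place of $1.25\alpha$.

\begin{remark}[Exceptional nulls]
The full statement of \citet[Theorem~3.4]{zbi} allows a set $\mathcal B\subseteq\Nn_0$ to be omitted from the definition of $\gamma$, at an additive cost $|\mathcal B|\alpha$. The same holds for $\gamma$ and $\rho$ in \eqref{eq:main}. Indeed, each null contributes at most $\alpha$, and Theorem~\ref{thm:main} applies with $\mathcal B$ relabeled as non-null.
\end{remark}

\begin{remark}[Comparison with the post-hoc bound]
Theorem~3.5 of \citet{zbi} evaluates the null CDFs at a data-dependent point that is at least the SL threshold. This helps when the threshold is near zero. Corollary~\ref{cor:vanish} holds wherever the threshold lies, and so it also covers dense signals.
\end{remark}

\subsection{bFDR for Monotone Alternatives}

Proposition~\ref{prop:lower}, like the counterexample of \citet{zbi} on which it is modeled, places clumps of non-null p-values at chosen locations. The SL procedure was designed for alternatives with nonincreasing densities \citep{sxf}, which exclude such clumps. In that setting, \eqref{eq:dc} is the only condition needed on the null laws.

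\begin{theorem}[Parameter-free bFDR control]\label{thm:mono}
Let $P_1,\dots,P_m$ be independent density-compound p-values, and suppose the CDF of each non-null p-value is concave on $[0,\alpha]$. Then
\[
\bFDR\le\alpha+C\alpha^{3/2}.
\]
\end{theorem}

The non-null laws may differ from one another and may have atoms at zero. The case $\gamma=\rho=1$ is included.

\begin{proposition}[Optimality of the exponent]\label{prop:monolower}
For every sufficiently small $\alpha$ and all $m$ large enough depending on $\alpha$, there are p-values as in Theorem~\ref{thm:mono} with $\bFDR\ge\alpha+c\alpha^{3/2}$.
\end{proposition}

\begin{remark}[Comparison with earlier universal bounds]
Theorem~\ref{thm:mono} gives SL a universal constant-factor guarantee of the kind that \citet{bs} proved for the FDR, and the factor tends to one as $\alpha\to0$. \citet[Remarks~3.7 and~3.9]{zbi} obtain the bound $\alpha+2\alpha^2$ when there are no non-nulls or all non-null p-values equal zero. Proposition~\ref{prop:monolower} shows that an error of order $\alpha^2$ does not extend to general monotone alternatives.
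\end{remark}

\section{Discussion and Future Work}

We have found the order of the worst-case bFDR inflation of SL in two settings. In both, the inflation is small because randomness breaks near-ties in the SL objective. The nulls supply this randomness in Theorem~\ref{thm:main}, and the non-nulls supply it in Theorem~\ref{thm:mono}.

\paragraph{Leading constants.}
Our upper and lower bounds agree only up to constant factors. The optimal coefficients of $\sqrt\eta$ and $\alpha^{3/2}$ would give more useful corrections to the nominal level.

\paragraph{Other shapes and discrete p-values.}
The pooled p-values \eqref{eq:avg} need not have monotone non-null densities, so it would be useful to weaken the shape assumption in Theorem~\ref{thm:mono}. We also do not treat pooled permutation p-values. There each grid point belongs to one unit, so a different notion of concentration appears necessary.

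\appendix

\section{Proofs of Technical Results}\label{sec:proofs}

\subsection{Notation}

SL never rejects a p-value above $\alpha$. Put $X_j=mP_j/\alpha$ if $P_j\le\alpha$. Otherwise put $X_j=\infty$ and call the point \emph{absent}. A \emph{configuration} $x$ is a finite multiset in $[0,\infty)$, and $X$ is the configuration of present points. Let $N(I)$ be the number of points of a configuration in $I$, and define
\begin{gather*}
S(t)=N([0,t])-t,\qquad M=\max_{t\ge0}S(t),\qquad T^w=\{t\ge0:S(t)\ge M-w\},\\
A=\{t\in T^1:S(s)<S(t)\text{ for all }s>t\}.
\end{gather*}
We write $S_x$, $T^w(x)$ and $A(x)$ to display the configuration, which by default is $X$. A point $y$ \emph{splits} a set $T$ if $T$ meets both $[0,y)$ and $[y,\infty)$. The \emph{intensity} of a family of points is the sum of their densities.

The rescaled SL threshold is the last maximizer of $S$, and $A(x)$ is the set of positions at which a point added to $x$ becomes the last maximizer. For $i\in\Nn_0$, let $\nu_i$ be the law of $X_i$ restricted to $[0,\infty)$, and let $A_{-i}$ be the set $A$ computed without $X_i$. As in \citet{zbi}, independence gives the leave-one-out identity
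\begin{equation}\label{eq:loo}
\bFDR=\sum_{i\in\Nn_0}\EE\,\nu_i(A_{-i}).
\end{equation}
On this scale,
\begin{equation}\label{eq:nu}
\sum_{i\in\Nn_0}\nu_i\le\alpha\mu,\qquad \nu_i([0,\infty))\le\gamma,\qquad \nu_i(E)\le\alpha\rho\ \text{ if }\mu(E)\le1.
\end{equation}

We use the following classical facts.
\begin{enumerate}
\item[(F1)] A binomial variable with standard deviation $s$ takes each value with probability at most $1/(2s)$ \citep{bcv}.
\item[(F2)] For $n$ independent uniform points on $[0,L]$, the probability that $N([0,u])\le u$ for all $u\le L$ is $(1-n/L)_+$ \citep{daniels}.
\item[(F3)] A nondecreasing and a nonincreasing function of independent Bernoulli variables have nonpositive covariance \citep{harris}.
\item[(F4)] For a Poisson process of rate $1-\varepsilon\in(0,1)$, $\sup_t\{N([0,t])-t\}$ is distributed as $U_1+\dots+U_J$. Here all variables are independent, $U_k\sim\mathrm{Unif}[0,1]$, and $\PP(J=j)=\varepsilon(1-\varepsilon)^j$ for $j\ge0$. This is the Pollaczek--Khinchine formula \citep{asmussen}.
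\end{enumerate}

\subsection{Technical Lemmas}

The identity $\mu(A)=1$ below is Lemma~2 of \citet{sxf} on our scale. Put $\varphi(z)=\min\{1,(1+z)_+\}$.

\begin{lemma}[Boundary sets]\label{lem:geom}
Let $x$ be a configuration.
\begin{enumerate}
\item[(i)] We have $\mu(A)=1$. For $L>0$, we have $\mu(A\cap[L,\infty))=\varphi(\Delta)$, where
$\Delta=\sup_{t\ge L}S(t)-\sup_{t<L}S(t)$.
\item[(ii)] If $x'$ arises from $x$ by adding, deleting or moving one point, then $T^w(x')\subseteq T^{w+1}(x)$.
\item[(iii)] If $x'$ arises from $x$ by deleting a point at $y$, then $A(x')$ depends on $y$ only through $T^2(x)\cap[y,\infty)$, and $A(x')=A(x)$ unless $y$ splits $T^2(x)$. The same holds for adding a point at $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $S$ is right-continuous, has finitely many jumps, all upward, and has slope $-1$ elsewhere. Hence $z\mapsto\max\{t:S(t)\ge z\}$ is a measure-preserving bijection from $[M-1,M]$ onto $A$. Its value is at least $L$ exactly when $z\le\sup_{t\ge L}S(t)$. This proves (i).

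Part (ii) holds because the range of $S_{x'}-S_x$ has diameter at most one.

For (iii), both $T^1(x)$ and $T^1(x')$ lie in $T^2(x)$. So $A(x)$ and $A(x')$ can be computed from the restrictions of $S_x$ and $S_{x'}$ to $T^2(x)$, and additive constants do not matter. Finally, $S_{x'}=S_x\pm\ind_{[y,\infty)}$.
\end{proof}

\begin{lemma}[Fluctuations]\label{lem:fluct}
Consider a configuration of independent points.
\begin{enumerate}
\item[(i)] For an interval $J$, $\EE\sup_I|N(I)-\EE N(I)|\le8\sqrt{\EE N(J)}$, where $I$ ranges over subintervals of $J$.
\item[(ii)] If the intensity on $(b,\infty)$ is at most $1-\delta$, where $\delta>0$, then for $\ell\ge1/2$,
\[
\PP\big(S(t)\ge S(b)-3\text{ for some }t\ge b+\ell\big)\le\frac{C}{\delta\sqrt\ell}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetrization, the left side of (i) is at most four times the expected maximal absolute partial sum of $N(J)$ random signs. Doob's $L^2$ inequality and Jensen's inequality give (i).

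If the event in (ii) occurs with $t-b\in[2^r\ell,2^{r+1}\ell)$, then $N((b,t])-\EE N((b,t])+3\ge\delta2^r\ell$. By (i) and Markov's inequality, this has probability at most $(8\sqrt{2^{r+1}\ell}+3)/(\delta2^r\ell)$. Sum over $r\ge0$.
\end{proof}

The next three lemmas count near-maximizers by resampling the path on a window. This device is familiar from work on Brownian-like curves and their near maxima \citep{ch,chh}; see also \citet{ota} on near-maximizers of Gaussian processes. We need bounds that are free of the length of the path. To obtain them, we compare the probability of a near-tie in a window with the probability that the window contains a near-maximizer at all.

Let $D_\ell(K)$ be the largest number of points of $K$ with pairwise distances at least $\ell$. For $h\in\{1,2,4,\dots\}$ and $j\ge0$, put
\[
B_j=[jh,(j+1)h),\qquad B_j^+=B_{j+2}\cup B_{j+3}\cup B_{j+4}.
\]
For a random set $K$, define the events
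\[
\Ee_{h,j}=\{K\text{ meets both }B_j\text{ and }B_j^+\},\qquad
\Ff_{h,j}=\{K\text{ meets }B_{j-1}\cup\dots\cup B_{j+4}\},
\]
the latter for $j\ge1$, and let $\beta_h=\sum_{r\ge0}\PP(\Ee_{2^rh,0})$.

\begin{lemma}[Packing bound]\label{lem:pack}
Let $K$ be a random nonempty subset of a fixed bounded interval in $[0,\infty)$. Suppose $\theta\ge1$ and
\begin{equation}\label{eq:local}
\PP(\Ee_{h,j})\le\theta h^{-1/2}\,\PP(\Ff_{h,j})\qquad\text{for all }h\in\{1,2,4,\dots\}\text{ and }j\ge1.
\end{equation}
Then $\EE D_{2h}(K)-1\le2\beta_h+124\,\theta h^{-1/2}$ for all such $h\ge(124\,\theta)^2$.
\end{lemma}

\begin{proof}
Take a largest $2h$-separated subset of $K$. Delete the right member of every consecutive pair at distance less than $4h$. What remains is $4h$-separated. Each such pair has its left member in some $B_j$ and its right member in $B_j^+$, and different pairs have different $j$. Hence
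\[
D_{2h}(K)-D_{4h}(K)\le\sum_{j\ge0}\ind_{\Ee_{h,j}}.
\]
Sorting the blocks by their index modulo $3$ shows that $K$ meets at most $3D_{2h}(K)$ blocks. Thus $\sum_{j\ge1}\ind_{\Ff_{h,j}}\le18D_{2h}(K)$. With $d_h=\EE D_{2h}(K)$, we obtain
\[
d_h-d_{2h}\le\PP(\Ee_{h,0})+18\,\theta h^{-1/2}d_h.
\]
The sequence $d_h$ is finite, nonincreasing and eventually equal to one. Summing over the scales $h,2h,4h,\dots$ gives $d_h\le1+\beta_h+62\,\theta h^{-1/2}d_h$. Since $62\,\theta h^{-1/2}\le1/2$, the claim follows.
\end{proof}

\begin{lemma}[Random walk with arbitrary drift]\label{lem:walk}
Let $\xi_1,\dots,\xi_n$ be independent $\mathrm{Bernoulli}(\gamma)$ variables with $v=\gamma(1-\gamma)>0$, and let $b_0,\dots,b_n$ be any real numbers. Put
\[
W_k=b_k+\xi_1+\dots+\xi_k,\qquad K=\{0\le k\le n:W_k\ge\max_lW_l-2\}.
\]
Let $g_1,g_2,\dots$ be the differences between consecutive elements of $K$. Then for every $L>0$,
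\[
\EE\sum_r\min\{g_r,L\}\le C\big(\sqrt{L/v}+1/v\big).
\]
\end{lemma}

\begin{proof}
Fix $h$ and $j\ge0$. We may assume $(j+2)h\le n$, since otherwise $\Ee_{h,j}$ is empty. Let
\[
M_-=\max_{k<(j+1)h}W_k,\qquad M_+=\max_{k\ge(j+2)h}W_k,\qquad Z=\sum_{k\in B_{j+1}}\xi_k.
\]
Let $H$ be the event that $\max_{k\in B_j}W_k\ge M_--2$ and $\max_{k\in B_j^+}W_k\ge M_+-2$. Then
\[
\Ee_{h,j}\subseteq H\cap\{|M_+-M_-|\le2\}.
\]
Condition on the $\xi_k$ with $k\notin B_{j+1}$. This determines $H$, $M_-$ and $M_+-Z$, so at most five values of $Z\sim\mathrm{Bin}(h,\gamma)$ give $|M_+-M_-|\le2$. By (F1),
\[
\PP(\Ee_{h,j})\le\theta h^{-1/2}\PP(H),\qquad\theta=\frac5{2\sqrt v}.
\]
The global maximum equals $M_-$, equals $M_+$, or is attained in $B_{j+1}$. In each case $H$ forces $K$ to meet $B_j\cup\dots\cup B_{j+4}$. This proves \eqref{eq:local}. The case $j=0$ gives $\beta_h\le4\theta h^{-1/2}$.

Put $\ell_0=4(124\,\theta)^2$, a constant multiple of $1/v$. For $\ell\ge\ell_0$, Lemma~\ref{lem:pack} with $h\in(\ell/4,\ell/2]$ yields
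\[
\EE D_\ell(K)-1\le C(v\ell)^{-1/2}.
\]
At most $D_\ell(K)-1$ of the $g_r$ are at least $\ell$. Also, $\sum_r\min\{g_r,\ell_0\}\le\mu(K+[0,\ell_0])\le3\ell_0D_{\ell_0}(K)$. Therefore
\[
\EE\sum_r\min\{g_r,L\}\le C\ell_0+\int_0^LC(v\ell)^{-1/2}\,d\ell\le C\big(1/v+\sqrt{L/v}\big).\qedhere
\]
\end{proof}

\begin{lemma}[Near-maximizers under monotone alternatives]\label{lem:mono}
There is a universal $\ell_0$ such that, under the assumptions of Theorem~\ref{thm:mono} with $\alpha\le1/16$,
\[
\EE D_\ell(T^3)-1\le C(\ell^{-1/2}+\alpha)\qquad\text{for all }\ell\ge\ell_0.
\]
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:pack} to $K=T^3\subseteq[0,m+3]$. It suffices to prove \eqref{eq:local} with a universal $\theta$ (Steps~1 and~2), and $\beta_h\le C(h^{-1/2}+\alpha)$ (Steps~3 to~5).

Each non-null point has a nonincreasing density on $(0,\infty)$. Let $\lambda$ be the non-null intensity. For $j\ge1$, put $\Lambda=\int_{B_{j+1}}\lambda$.

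\medskip\noindent\emph{Step 1: \eqref{eq:local} when $\Lambda\le h/16$.}
Let $J=B_{j+1}\cup B_j^+$, so that $\EE N(J)\le4\Lambda+4\alpha h\le h/2$. Let $H$ be the event that $K$ meets $B_j$. On $\Ee_{h,j}$, the event $H$ holds and $N(J)\ge h-3$. The latter follows by comparing $S$ at a point of $K\cap B_j^+$ with its left limit at $(j+1)h$.

Suppose $s\in K\cap B_j$, and move any of the points in $J$ to arbitrary positions in $[0,\infty]$. For $u\le s$ and for $u\ge(j+5)h$, the difference $S(s)-S(u)$ does not decrease. So either $s$ remains in $K$, or a maximizer lies in $(s,(j+5)h)$. In both cases the new configuration satisfies $\Ff_{h,j}$.

Apply this observation with the points indexed by a set $I$ replaced by independent copies. The new configuration has the law of $X$ and is independent of $(X_i)_{i\in I}$. Thus
\[
\PP(H,\ X_i\in J\text{ for all }i\in I)\le\PP(\Ff_{h,j})\prod_{i\in I}\PP(X_i\in J).
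\]
Summing over all $I$ gives $\EE[2^{N(J)}\ind_H]\le e^{h/2}\PP(\Ff_{h,j})$. Hence
\[
\PP(\Ee_{h,j})\le8(\sqrt e/2)^h\,\PP(\Ff_{h,j})\le Ch^{-1/2}\,\PP(\Ff_{h,j}).
\]

\medskip\noindent\emph{Step 2: \eqref{eq:local} when $\Lambda>h/16$.}
For a non-null $i$, put $p_i=\PP(X_i\in B_{j+1})$. Monotonicity gives $p_i\le\PP(X_i\in B_{j-1})$, so we can generate $X_i$ as follows. Mark $i$ with probability $2p_i$. If $i$ is marked, a fair coin selects $B_{j-1}$ or $B_{j+1}$, and $X_i$ is drawn from its conditional law on that block. Otherwise $X_i$ equals an independent draw $X_i^0$ from the residual law.

Let $n$ be the number of marks. Condition on the marks, the $X_i^0$ and the nulls. Then $\max_{B_j^+}S$ is fixed, while $\max_{B_j}S$ is a constant plus a $\mathrm{Bin}(n,1/2)$ variable. By (F1), the conditional probability that these maxima differ by at most $3$ is at most $7\sqrt{2/(n+1)}$. Moreover,
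\begin{equation}\label{eq:marks}
\EE\frac1{n+1}=\int_0^1\EE z^n\,dz\le\int_0^1e^{-2\Lambda(1-z)}\,dz\le\frac1{2\Lambda}\le\frac8h.
\end{equation}

Let $H$ be the event that some $t\in B_j^+$ satisfies $S(t)\ge S(u)-3$ for all $u\notin B_{j-1}\cup\dots\cup B_{j+4}$. Then $\Ee_{h,j}\subseteq H\subseteq\Ff_{h,j}$, and $H$ is determined by the conditioning. Moving a point into $B_{j-1}\cup B_{j+1}$ cannot decrease $S(t)-S(u)$ for such $t$ and $u$. Hence $\ind_H$ is nondecreasing in the marks. Applying (F3) given the $X_i^0$ and the nulls, and then \eqref{eq:marks}, we get
\[
\PP(\Ee_{h,j})\le7\sqrt2\,\EE\big[\ind_H(n+1)^{-1/2}\big]\le28\,h^{-1/2}\,\PP(\Ff_{h,j}).
\]

\medskip\noindent\emph{Step 3: a distant near-tie away from the origin.}
We claim that
\begin{equation}\label{eq:far}
\PP\big(K\text{ meets }[h,2h)\text{ and }[4h,\infty)\big)\le Ch^{-1/2}.
\end{equation}
Take $j=1$. If $\Lambda>h/16$, the conditioning in Step~2 also fixes $\max_{[4h,\infty)}S$, and \eqref{eq:far} follows from (F1) and \eqref{eq:marks}. Otherwise the total intensity on $(3h,\infty)$ is at most $1/8$, and Lemma~\ref{lem:fluct}(ii) applies with $b=3h$ and $\ell=h$.

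\medskip\noindent\emph{Step 4: a near-tie at the origin.}
We claim that
\begin{equation}\label{eq:origin}
\PP(\Ee^*)\le C(h^{-1/2}+\alpha),\qquad \Ee^*=\{K\text{ meets }[0,h)\text{ and }[2h,\infty)\}.
\end{equation}
Put $b=3h/2$. Condition on the nulls and on the labels and positions of the non-nulls outside $(0,b)$. This determines
\[
y=\max_{t\ge b}S(t)\qquad\text{and}\qquad H=\{S(t)\ge S(b)-3\text{ for some }t\ge2h\}.
\]
Let $\tau$ be the first integer $k\ge0$ with $S(k)\ge y-4$. On $\Ee^*$, the event $H$ holds, $\tau\le h$, and $M\le y+3$. In particular, $S(u)\le S(\tau)+7$ for all $u$.

On $\{\tau\le h\}$, condition further on the labeled points up to the stopping time $\tau$. Put $\ell=b-\tau\ge h/2$, and let $n$ now be the number of non-nulls in $(\tau,b)$. These points are conditionally independent with nonincreasing densities on $(\tau,b)$. The event $\Ee^*$ requires that at most $u+7$ of them lie in $(\tau,\tau+u]$, for every $u\le\ell$. By stochastic domination, this is most likely when they are uniform.

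Uniform points on $(\tau,b)$ arise from uniform points on $(\tau-7,b)$ by conditioning on an event of probability $(1+7/\ell)^{-n}$. By (F2), the conditional probability of $\Ee^*$ is therefore at most
\begin{equation}\label{eq:ballot}
\ind_H\Big(1+\frac7\ell\Big)^n\Big(1-\frac n{\ell+7}\Big)_+\le\frac Ch\,\ind_H\,(\ell+7-n)_+.
\end{equation}

Put $\delta=(1-\lambda(b))_+$. Since $\lambda\ge1-\delta$ on $(0,b)$, we can thin the non-nulls there independently to intensity exactly $1-\delta$. Let $V$ be the supremum in Lemma~\ref{lem:fluct}(i) for the thinned points and $J=(0,b)$. Then $\ell-n\le\delta b+V$ and $\EE V\le8\sqrt b$. Taking expectations in \eqref{eq:ballot} gives
\[
\PP(\Ee^*)\le C\big(h^{-1/2}+\delta\,\PP(H)\big).
\]
If $\delta\le2\alpha$, this proves \eqref{eq:origin}. Otherwise the total intensity on $(b,\infty)$ is at most $1-\delta/2$, and Lemma~\ref{lem:fluct}(ii) gives $\delta\,\PP(H)\le Ch^{-1/2}$.

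\medskip\noindent\emph{Step 5: summing over scales.}
Let $I_0=[0,h)$ and $I_r=[2^{r-1}h,2^rh)$ for $r\ge1$. Put $\mathcal J=\{r:K\text{ meets }I_r\}$. The event $\Ee_{2^rh,0}$ implies that $\min\mathcal J\le r$ and that $\mathcal J$ contains $r+2$ or $r+3$. So none of these events occurs if $\max\mathcal J-\min\mathcal J\le1$, and at most $2(|\mathcal J|-1)$ occur otherwise. In the latter case, at least $\max\{1,|\mathcal J|-2\}$ elements of $\mathcal J$ are at most $\max\mathcal J-2$. Hence
\[
\sum_{r\ge0}\ind_{\Ee_{2^rh,0}}\le4\sum_{r\ge0}\ind\{r\in\mathcal J,\ \max\mathcal J\ge r+2\}.
\]
Take expectations. Use \eqref{eq:origin} for $r=0$, and \eqref{eq:far} at scale $2^{r-1}h$ for $r\ge1$. This gives $\beta_h\le C(h^{-1/2}+\alpha)$.
\end{proof}

\subsection{Proofs of Main Results}

\begin{proof}[Proof of Proposition~\ref{prop:avg}]
Let $p$ be the CDF of $\bar Q=m^{-1}\sum_jQ_j$. It is continuous, so it maps $\bar Q$ to the uniform law. If $\mu(E)\le\alpha/m$, then some $j$ has $Q_j(p\in E)\le\alpha/m$. Hence $Q_i(p\in E)\le\kappa(\alpha/m)^a$ for every $i$. Similarly, some $j$ has $Q_j(p>\alpha)\ge1-\alpha$, so $1-\alpha\le\kappa Q_i(p>\alpha)^a$ for every $i$.
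\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\gamma>0$, and then $\rho>0$. For $i\in\Nn_0$, independently draw $\xi_i\sim\mathrm{Bernoulli}(\gamma)$ and $Y_i\in[0,\infty]$, where the law of $Y_i$ restricted to $[0,\infty)$ is $\nu_i/\gamma$. We may take $X_i=Y_i$ if $\xi_i=1$, and $X_i=\infty$ otherwise.

Condition on the $Y_i$ and the non-nulls. Relabel so that the finite values are $0<Y_1<\dots<Y_n$, and set $Y_0=0$ and $Y_{n+1}=\infty$. For $0\le k\le n$,
\[
W_k:=\max_{t\in[Y_k,Y_{k+1})}S(t)=b_k+\xi_1+\dots+\xi_k,
\]
where $b_k$ is fixed by the conditioning. The set $K$ of Lemma~\ref{lem:walk} indexes the intervals $[Y_k,Y_{k+1})$ that meet $T^2$. Thus $Y_i$ splits $T^2$ exactly when $\min K<i\le\max K$. Put $G=\sum_r\min\{1,\rho g_r\}$. Lemma~\ref{lem:walk} with $L=1/\rho$ gives
\begin{equation}\label{eq:G}
\EE G\le C(z+z^2),\qquad z^2=\frac\rho{\gamma(1-\gamma)}=\frac\eta{\gamma^2}.
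\end{equation}
We now bound \eqref{eq:loo} in two ways.

First, the nulls with $A_{-i}=A$ contribute at most $\alpha$ to $\sum_i\nu_i(A_{-i})$, by \eqref{eq:nu}. By Lemma~\ref{lem:geom}(iii), every other null has $\xi_i=1$ and $k<i\le k'$ for two consecutive elements $k<k'$ of $K$. Moreover, all such nulls belonging to the same pair $(k,k')$ have the same set $A_{-i}$. By \eqref{eq:nu}, they jointly contribute at most $\min\{\alpha,\alpha\rho(k'-k)\}$. Therefore
\begin{equation}\label{eq:first}
\bFDR\le\alpha(1+\EE G).
\end{equation}

Second, let $A_{+i}$ be the set $A$ computed with $\xi_i$ set to one, and put $H_i=\nu_i(A_{-i})\ind\{A_{+i}\ne A_{-i}\}$. Then $\sum_i\nu_i(A_{-i})\le\alpha+\sum_i\xi_iH_i$. Since $H_i$ does not depend on $\xi_i$,
\[
\EE[\xi_iH_i]=\frac\gamma{1-\gamma}\,\EE[(1-\xi_i)H_i].
\]
If $\xi_i=0$, then $A_{-i}=A$, and $H_i=0$ unless $Y_i$ splits $T^2$. By \eqref{eq:nu},
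\[
\sum_i(1-\xi_i)H_i\le\alpha\min\{1,\rho\diam K\}\le\alpha\min\{1,G\}.
\]
It follows that
\begin{equation}\label{eq:second}
\bFDR\le\alpha\Big(1+\frac\gamma{1-\gamma}\min\{1,\EE G\}\Big).
\end{equation}

The first bound in \eqref{eq:main} is immediate from \eqref{eq:second}. If $\gamma\ge1/2$, then $z^2\le4\eta$, and the second bound follows from \eqref{eq:G} and \eqref{eq:first}. If $\gamma<1/2$, we use $\min\{1,\EE G\}\le Cz$, which follows from \eqref{eq:G}. Then \eqref{eq:second} bounds the relative inflation by $2C\gamma z=2C\sqrt\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We describe independent points on the $X$ scale, with bounded supports and null intensity at most $\alpha$. To turn them into density-compound p-values, take $m$ at least as large as the number of points, the right end of the supports, and $|\Nn_0|/(1-\alpha)$. Add non-null p-values equal to one to reach $m$ hypotheses, and let absent nulls be uniform on $(\alpha,1]$.

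Put $n=\lceil1/\rho\rceil\le2/\rho$, $a=n\gamma/\alpha\ge4n$ and $L=\lceil a\rceil$. A \emph{standard group at $s$} consists of $n$ nulls, each with density $\alpha/n$ on $[s,s+a]$ and absent otherwise. Each of them is present with probability $\gamma$ and satisfies the last bound in \eqref{eq:nu}. A group at $s$ \emph{overshoots} if more than $u$ of its points lie in $[s,s+u]$ for some $u\ge0$. By (F2), this has probability at most $\alpha$.

\medskip\noindent\emph{Two groups.}
Place a standard group at $0$, and place $k$ non-nulls at $L$. Add a second group at $L$, consisting of $n'\ge n$ nulls with density $\alpha/n'$ on $[L,L+2n']$. These nulls are present with probability $2\alpha\le\gamma$, and this group also overshoots with probability at most $\alpha$.

Let $\Delta$ be as in Lemma~\ref{lem:geom}(i). Let $\Delta_1$ and $\Delta_2$ be its values after removing one specified null from the first or the second group. Every $A_{-i}$ lies in $[0,n+1]\cup[L,L+n'+1]$. By \eqref{eq:loo} and Lemma~\ref{lem:geom}(i),
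\begin{equation}\label{eq:two}
\frac{\bFDR}\alpha-1=\EE[\varphi(\Delta)-\varphi(\Delta_1)]-\EE[\varphi(\Delta)-\varphi(\Delta_2)].
\end{equation}

Consider the configuration defining $\Delta_1$. Let $Z\sim\mathrm{Bin}(n-1,\gamma)$ count its present points from the first group, and put $v=\gamma(1-\gamma)$. By Chebyshev's inequality and $\alpha\le1/4$, with probability at least $1/4$ neither group overshoots and $|Z-\EE Z|\le2\sqrt{nv}$. So there is an integer $z\in[0,n-1]$ such that
\[
\PP(Z=z,\text{ no overshoot})\ge\frac1{4(1+4\sqrt{nv})}.
\]
Choose $k=L-z-1$. On this event $\Delta_1=-1$.

Restoring the specified null never decreases $\Delta_1$. If it falls in $(n,a)$, which has probability $\gamma-\alpha\ge\gamma/2$, it raises the supremum over $[L,\infty)$ by one and leaves the supremum over $[0,L)$ unchanged. The first term in \eqref{eq:two} is therefore at least
\begin{equation}\label{eq:gain}
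\frac\gamma{8(1+4\sqrt{nv})}\ge c\min\{\gamma,\sqrt\eta\}.
\end{equation}

Restoring a null of the second group at $L+y$ changes $\Delta_2$ only if the remaining points satisfy $N((L,L+l])\ge l-2$ for some integer $l\ge y$. For each $l$, Markov's inequality applied to $2^{N((L,L+l])}$ bounds this probability by $4(e^{1/4}/2)^l$. Summing over $l$ and integrating over $y$ shows that the second term in \eqref{eq:two} is at most $C/n'$.

For large $n'$, the relative inflation is thus at least $c\min\{\gamma,\sqrt\eta\}$. This proves the proposition when $\eta\le30$, because then $\min\{\gamma/(1-\gamma),\sqrt\eta+\eta\}\le72\min\{\gamma,\sqrt\eta\}$.

\medskip\noindent\emph{Many groups.}
Let $\eta>30$ and $R=\lfloor\eta/6\rfloor$. Place standard groups at $0,L,\dots,(R-1)L$, and place $L-n$ non-nulls at each of $L,\dots,(R-1)L$. Remove a null $i$ from the group at $rL$. The probability that all remaining nulls are present and no group overshoots is at least
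\[
1-Rn(1-\gamma)-R\alpha\ge1-3R/\eta\ge1/2.
\]
On this event $M=S(rL)=0$, and $S(t)\le-1$ for all $t\ge rL+n$. By Lemma~\ref{lem:geom}(i), $A_{-i}\subseteq[rL,rL+n]$ up to a null set, so $\nu_i(A_{-i})=\alpha/n$. Summing over the $Rn$ nulls gives $\bFDR\ge R\alpha/2$. Finally, $R/2-1\ge\eta/30\ge(\sqrt\eta+\eta)/60$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vanish}]
The upper bounds follow from Theorem~\ref{thm:main}, since $\eta=O(1/m)$ in (i) and $\eta=O(m^{-a})$ in (ii). For the lower bound in (i), use the two-group construction with $\gamma=4\alpha$ and $n'=n\to\infty$. We can take $m$ proportional to $n$, and then the null p-values have uniformly bounded densities. The left side of \eqref{eq:gain} is of order $n^{-1/2}$, while the second term in \eqref{eq:two} is $O(1/n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
Let $q_i\le\alpha\kappa/m$ be the density of $\nu_i$. We use the reweighting behind \eqref{eq:zbi}. Since $A_{-i}=A$ when $X_i=\infty$, identity \eqref{eq:loo} becomes
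\[
\bFDR=\EE\int_AZ(t)\,dt,\qquad Z(t)=\sum_{i\in\Nn_0}q_i(t)\,\frac{\ind\{X_i=\infty\}}{\PP(X_i=\infty)}.
\]
For almost every $t$, we have $\EE Z(t)\le\alpha$ and $\sum_iq_i(t)^2\le\alpha^2\kappa/m$. Also, $\mu(A)=1$ and $A\subseteq[0,m+1]$. For $s>0$, Jensen's inequality and Hoeffding's lemma give
\[
\bFDR\le\frac1s\log\int_0^{m+1}\EE e^{sZ(t)}\,dt\le\alpha+\frac{\log(m+1)}s+\frac{s\alpha^2\kappa}{8m(1-\gamma)^2}.
\]
Optimizing over $s$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
Put $d=1/\alpha$. By enlarging $C$, we may assume $d\ge\max\{16,\ell_0\}$, with $\ell_0$ from Lemma~\ref{lem:mono}. For a set $T$, let $U(T)$ consist of the points that split $T$ and lie within distance $d$ of $T$. Note that $U(T)\subseteq U(T')$ when $T\subseteq T'$.

Divide the nulls into three classes, and apply Lemma~\ref{lem:geom}(iii) and \eqref{eq:nu} to each.
\begin{enumerate}
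\item[(a)] Nulls that are absent or do not split $T^2$ have $A_{-i}=A$. They contribute at most $\alpha$ to $\sum_i\nu_i(A_{-i})$.
\item[(b)] Nulls that split $T^2$ at distance more than $d$ from $T^2$ lie in gaps of $T^2$ longer than $d$. There are at most $D_d(T^3)-1$ such gaps. Nulls in the same gap have the same $A_{-i}$, so each gap contributes at most $\alpha$.
\item[(c)] Each null in $U(T^2)$ contributes at most $\alpha$.
\end{enumerate}
To count class (c), let $X^{(i)}$ be $X$ with $X_i$ replaced by an independent copy. Lemma~\ref{lem:geom}(ii) gives $T^2(X)\subseteq T^3(X^{(i)})$. Since $X^{(i)}$ has the law of $X$ and is independent of $X_i$,
\[
\sum_{i\in\Nn_0}\PP\big(X_i\in U(T^2)\big)\le\sum_{i\in\Nn_0}\EE\,\nu_i\big(U(T^3)\big)\le\alpha\,\EE\,\mu\big(U(T^3)\big).
\]
Consequently,
\begin{equation}\label{eq:monored}
\bFDR\le\alpha+\alpha\,\EE[D_d(T^3)-1]+\alpha^2\,\EE\,\mu\big(U(T^3)\big).
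\end{equation}

Lemma~\ref{lem:mono} gives $\EE[D_d(T^3)-1]\le C\sqrt\alpha$. Next, $\mu(U(T^3))$ is at most both $\diam T^3$ and $4dD_d(T^3)$. Treating the cases $D_d(T^3)=1$ and $D_d(T^3)\ge2$ separately, we find
\[
\mu\big(U(T^3)\big)\le\min\{\diam T^3,d\}+8d\,[D_d(T^3)-1].
\]
Since $\PP(\diam T^3>\ell)\le\EE D_\ell(T^3)-1$, Lemma~\ref{lem:mono} yields
\[
\EE\,\mu\big(U(T^3)\big)\le\ell_0+\int_{\ell_0}^dC(\ell^{-1/2}+\alpha)\,d\ell+Cd\sqrt\alpha\le C\alpha^{-1/2}.
\]
Substituting into \eqref{eq:monored} proves the theorem.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:monolower}]
Put $L=1/\alpha$ and $\varepsilon=\sqrt\alpha$. On the $X$ scale, take the following independent points:
\begin{itemize}
\item $m_1=\lfloor(1-\alpha-\varepsilon)m\rfloor$ non-nulls, uniform on $[0,m]$;
\item one null $X_1$, uniform on $[0,L]$;
\item $n'=m-m_1-1$ further nulls, each with density $\alpha/n'$ on $(L,m]$ and absent otherwise.
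\end{itemize}
Let absent null p-values be uniform on $(\alpha,1]$. For small $\alpha$ and large $m$, we have $\alpha m\le n'\le(1-\alpha)m$. The construction is then well defined and satisfies the assumptions of Theorem~\ref{thm:mono}.

Let $\Delta_1$ and $\Delta_2$ be the values of $\Delta$ after removing $X_1$ or one of the other nulls, respectively. Every $A_{-i}$ lies in $[0,m]$, so \eqref{eq:loo} and Lemma~\ref{lem:geom}(i) give
\[
\bFDR/\alpha-1=\EE\varphi(\Delta_2)-\EE\varphi(\Delta_1).
\]
As $m\to\infty$, the points other than $X_1$ converge in total variation on bounded intervals to a Poisson process $\Pi$. Its intensity is $1-\alpha-\varepsilon$ on $[0,L]$ and $1-\varepsilon$ on $(L,\infty)$. Lemma~\ref{lem:fluct}(ii) controls the supremum over large $t$ uniformly in $m$. Hence
\[
\bFDR/\alpha-1\longrightarrow\EE[\varphi(\Delta^+)-\varphi(\Delta^-)],
\]
where $\Delta^-$ is computed from $\Pi$ and $\Delta^+\ge\Delta^-$ from $\Pi\cup\{X_1\}$. It remains to bound this limit below by $c\varepsilon$.

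Let $S$ now be the path of $\Pi$. Write $\Delta^-=V-D$, where
\[
V=\sup_{t\ge L}S(t)-S(L),\qquad D=\sup_{t<L}S(t)-S(L).
\]
Consider the event
\[
H=\Big\{X_1>L/2,\quad \sup_{[L/2,L]}S+2\le\sup_{[0,L/2)}S\le S(L)+\sqrt L\Big\}.
\]
As $\alpha\to0$, the process $(S(Lu)/\sqrt L)_{0\le u\le1}$ converges in law to a Brownian motion with drift $-1$. Thus $\PP(H)\ge c$ for small $\alpha$.

On $H$, we have $\Delta^+=\Delta^-+1$, and $y:=D-3/2$ lies in $[1/2,1/\varepsilon]$. If in addition $V\in[y,y+1]$, then $\Delta^-\in[-3/2,-1/2]$, and so $\varphi(\Delta^+)-\varphi(\Delta^-)\ge1/2$.

The variable $V$ is independent of $(\ind_H,D)$ and has the law in (F4). For fixed $y\in[1/2,1/\varepsilon]$, let $J_y$ be the first $j$ with $U_1+\dots+U_j\ge y$. That partial sum lies in $[y,y+1]$, so Wald's identity gives $\EE J_y\le2(y+1)$. By Jensen's inequality,
\[
\PP(V\in[y,y+1])\ge\PP(J=J_y)=\varepsilon\,\EE(1-\varepsilon)^{J_y}\ge\varepsilon(1-\varepsilon)^{2/\varepsilon+2}\ge c\varepsilon.
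\]
The limiting relative inflation is therefore at least $c\sqrt\alpha$, which proves the proposition.
\end{proof}

\end{document}
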